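# One-Shot Coresets: A Proof by Counting Far Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Bachem, Lucic and Lattanzi showed that one small weighted sample can preserve the $k$-clustering cost for all powers $p\in[1,p_{max}]$ at once. Their proof bounds sensitivities on one grid of powers, proves concentration on a second grid, and interpolates between grid points. We give a short proof that needs none of these steps. We partition the data without reference to $p$, sample each part uniformly, and compare the number of points beyond each distance. The power enters only in a final integration. The resulting coresets are smaller and faster to compute, in both metric and Euclidean spaces. A second, independent application of the integration gives the guarantee for the original algorithm, unchanged.

## 1 Introduction

A coreset stands in for a large data set during clustering: it is a small weighted subset on which every choice of centers has nearly its true cost. Most constructions depend on the power $p$ to which distances are raised, so a summary built for $k$-Median carries no guarantee for $k$-Means. Bachem, Lucic and Lattanzi [2] removed this restriction with *one-shot coresets*, which serve a whole interval of powers.

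Their argument treats each power as a separate problem, and most of the work lies in moving between nearby powers. Yet all of these costs are integrals of the same function, the fraction of points farther than $r$ from the centers. Can one approximate this function directly and obtain every power as a consequence?

**Our contributions.** In this note, we

1. prove the main result of [2] from two short lemmas about a partition, neither of which mentions $p$ (Section 3),
2. reduce the factor $16^{p_{max}}$ in the size to $5^{p_{max}}$, and remove a factor $\log n\log p_{max}$ from the running time, and
3. show that the guarantee for the particular algorithm of [2] also follows by integration, without its interpolation lemmas or its second grid (Section 4).

No result of [2] is assumed. For general metrics, the only outside tool in Section 3 is Bernstein's inequality.

## 2 Background and Related Work

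**$k$-clustering problem.** Let $\mathcal X$ be a set of $n$ points with metric $\mathrm d$. We assume $n>\max(k,2)$, as smaller inputs can be kept whole. A *query* $Q$ is a nonempty set of at most $k$ centers, taken from $\mathcal X$ in the metric case and from $\mathbb R^d$ in the Euclidean case. For a subset $\mathcal C\subseteq\mathcal X$ with weights $w$, zero outside $\mathcal C$, put

$$\phi^p_{\mathcal X}(Q)=\frac1n\sum_{x\in\mathcal X}\mathrm d(x,Q)^p,\qquad \phi^p_{\mathcal C}(Q)=\sum_{x\in\mathcal X}w(x)\,\mathrm d(x,Q)^p .$$

All draws are independent and with replacement, and the weights of repeated draws add up. The letter $c$ denotes a sufficiently large absolute constant. Logarithms are natural unless marked. In size and time bounds they are read as at least $1$, which is needed already for $k=1$ or $p_{max}=1$. In running times, $d$ is the cost of one distance evaluation.

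**One-shot coresets.** We call $\mathcal C$ a *one-shot $\varepsilon$-coreset* if $|\phi^p_{\mathcal C}(Q)-\phi^p_{\mathcal X}(Q)|\le\varepsilon\phi^p_{\mathcal X}(Q)$ for all queries $Q$ and all $p\in[1,p_{max}]$. Throughout, $\varepsilon,\delta\in(0,1)$. The result to be proved is the following.

**Theorem 1** ([2, Theorems 3 and 4]). *In the metric case, let*

$$m\ge c\,\frac{16^{p_{max}}k\log n}{\varepsilon^2}\Big(k\log n+\log\frac1{\delta\varepsilon}\Big).\tag{1}$$

*In the Euclidean case, let $S=16^{p_{max}}k\log p_{max}\log n$ and*

$$m\ge c\,\frac{S\log S}{\varepsilon^2}\Big(dk\log k+\log\frac1{\delta\varepsilon}+\log\log n\Big).\tag{2}$$

*Then in time $\mathcal O(nkd\log n\log\frac1\delta\log p_{max})$ one can compute at most $m$ weighted points that form a one-shot $\varepsilon$-coreset with probability at least $1-\delta$.*

In [2], the weighted set is the output of a specific procedure, Algorithm 4 of that paper. Theorem 5 below covers that procedure.

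**Far sets.** Write $\mu(A)=|A|/n$, $w(A)=\sum_{x\in A}w(x)$ and

$$F_Q(r)=\{x\in\mathcal X:\mathrm d(x,Q)>r\},\qquad r\ge0 .$$

Since $z^p=\int_0^z pr^{p-1}\,dr$, we have

$$\phi^p_{\mathcal X}(Q)=\int_0^\infty\mu(F_Q(r))\,pr^{p-1}dr,\qquad \phi^p_{\mathcal C}(Q)=\int_0^\infty w(F_Q(r))\,pr^{p-1}dr.\tag{3}$$

**Sampling.** We use one standard fact about set systems.

**Theorem 2.** *Let $\mathcal R$ be a family of subsets of a finite set, $q$ a distribution on that set, and $\hat q$ the empirical distribution of $t$ draws from $q$. Let $\eta,\nu,\beta\in(0,\frac12]$, and let $H$ be either $\log|\mathcal R|$ or $\mathrm{VCdim}(\mathcal R)\log\frac1\nu$. If $t\ge\frac c{\eta^2\nu}(H+\log\frac1\beta)$, then with probability at least $1-\beta$,*

$$|\hat q(R)-q(R)|\le\eta\,(q(R)+\nu)\quad\text{for all }R\in\mathcal R .$$

For the first choice of $H$, this is a union bound: by Bernstein's inequality, each $R$ fails with probability at most $2e^{-t\eta^2\nu/3}$. For the second, it is the theorem of Li, Long and Srinivasan [12]; see also [8, Theorem 2.11]. Their conclusion $|\hat q-q|\le\frac\eta3(\hat q+q+\nu)$ implies ours. We also use that intersections of at most $j$ open half-spaces in $\mathbb R^D$ have VC dimension $\mathcal O(Dj\log j)$ [3, Lemma 3.2.3].

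**Earlier work.** The ingredients of our proof are known. The partition is the successive sampling of Mettu and Plaxton [13]. Our Lemma 1 is a version of their Lemma 3.3, and our Lemma 2 replaces their bound on the total cost by a count at each radius. Sampling uniformly from $\mathcal O(k\log n)$ parts is due to Chen [6]. Integrating over ball ranges, as in (3), is a familiar device for a fixed power [4, 9, 10], and [7] applies ball ranges to Chen's rings. Those partitions start from an approximate solution for the chosen power. Our observation is that successive sampling controls every radius separately, so that the same sample serves every power.

Braverman et al. [5] construct simultaneous coresets for a different family, ordered $k$-Median, of size exponential in $d$. They too express each objective as a mixture of simpler ones. We know of no earlier proof of Theorem 1 other than that of [2].

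## 3 One-shot Coresets in Metric and Euclidean Spaces

### 3.1 Coreset construction algorithm

Algorithm 1 draws a few random points, sets aside the half of the data nearest to them, and repeats on the other half. The points set aside are grouped into *cells*, and each cell is sampled uniformly. Ties are broken arbitrarily. Neither $p$ nor $p_{max}$ is an input.

---

**Algorithm 1** HALVE AND SAMPLE

**Require:** $\mathcal X$, $k$, $\delta$, $m$

1. Set $U_1\leftarrow\mathcal X$, $K\leftarrow5k(\lfloor\log_2n\rfloor+1)$ and $t\leftarrow\lfloor m/K\rfloor$.
2. **For** $i=1,2,\dots$, **while** $U_i\ne\emptyset$:
   - Make $i+\lceil\log_2\frac2\delta\rceil$ trials. A trial draws a set $B$ of $5k$ uniform points from $U_i$. Its *radius* is the $\lceil|U_i|/2\rceil$-th smallest of the values $\mathrm d(x,B)$, $x\in U_i$.
   - Let $B_i$ be the trial of smallest radius, and $\rho_i$ its radius.
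   - Remove from $U_i$ the $\lceil|U_i|/2\rceil$ points nearest to $B_i$, leaving $U_{i+1}$. Group the removed points into cells by their nearest point of $B_i$.
3. **For each** cell $Y$, draw $t$ uniform points from $Y$, each of weight $\mu(Y)/t$. If $|Y|\le t$, instead keep each point of $Y$ with weight $1/n$.
4. **Return** the resulting weighted set $\mathcal C$.

---

There are at most $K$ cells, so $|\mathcal C|\le m$. Since $|U_i|\le2^{1-i}n$ and selection takes linear time, the running time is

$$\mathcal O\Big(\sum_{i\ge1}2^{-i}nkd\,\big(i+\log\tfrac1\delta\big)\Big)=\mathcal O\big(nkd\log\tfrac1\delta\big).$$

**Theorem 3** (Metric spaces). *With probability at least $1-\delta$, Algorithm 1 returns a one-shot $\varepsilon$-coreset, provided that*

$$m\ge c\,\frac{5^{p_{max}}k\log n}{\varepsilon^2}\Big(k\log n+\log\frac1\delta\Big).$$

**Theorem 4** (Euclidean spaces). *The same holds in $\mathbb R^d$, provided that*

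$$m\ge c\,\frac{5^{p_{max}}k\log n}{\varepsilon^2}\Big(p_{max}\,dk\log k+\log\frac1\delta+\log\log n\Big).$$

Condition (1) implies the first requirement. Condition (2) implies the second, because $5^{p_{max}}k\log n\le S$ and $p_{max}\le\log S$. Theorem 1 therefore follows, including its running time.

### 3.2 Analysis

We first show that a round has a large radius only if every query leaves many points far away.

**Lemma 1.** *With probability at least $1-\delta/2$, for all rounds $i$, all queries $Q$ and all $r\ge0$,*

$$\rho_i>2r\quad\Longrightarrow\quad\mu(U_i)\le4\mu(F_Q(r)).$$

*Proof.* Condition on $U_i$. Let $\tau$ be the least number such that some $k$ disjoint, possibly empty subsets of $U_i$, each of diameter at most $\tau$, together hold at least three quarters of $U_i$. Fix such sets $A_1,\dots,A_k$.

If a trial $B$ meets $A_j$, then all of $A_j$ is within distance $\tau$ of $B$. Hence, in a trial of radius greater than $\tau$, the sets that are met hold less than half of $U_i$, and those that are missed hold more than a quarter. By a union bound over the subfamilies of $A_1,\dots,A_k$, this has probability at most $2^k(3/4)^{5k}\le\frac12$. So $\rho_i>\tau$ with probability at most $2^{-i}\delta/2$. These bounds sum to at most $\delta/2$.

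Now suppose that $2r<\rho_i\le\tau$. Grouping $U_i\setminus F_Q(r)$ by nearest center of $Q$ gives at most $k$ sets of diameter at most $2r<\tau$. By the choice of $\tau$, they hold less than three quarters of $U_i$. The rest of $U_i$ lies in $F_Q(r)$. $\square$

Only the cells that meet a far set can contribute to the error on that set. The next lemma bounds their mass.

**Lemma 2.** *On the event of Lemma 1, for all $Q$ and $r\ge0$, the cells that meet $F_Q(5r)$ have total mass at most $5\mu(F_Q(r))$.*

*Proof.* A cell from a round with $\rho_i\le2r$ has diameter at most $4r$. If it meets $F_Q(5r)$, it lies inside $F_Q(r)$, so such cells contribute at most $\mu(F_Q(r))$. The cells from all other rounds, if any, lie in $U_j$, where $j$ is the first round with $\rho_j>2r$. They contribute at most $\mu(U_j)\le4\mu(F_Q(r))$. $\square$

*Proof of Theorems 3 and 4.* Condition on a partition satisfying Lemma 1. In each sampled cell, apply Theorem 2 to the far sets, with the uniform distribution and

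$$\eta=\frac\varepsilon2,\qquad\nu=5^{-p_{max}-1},\qquad\beta=\frac\delta{2K}.$$

In the metric case there are at most $n^k(n+1)$ far sets, so $H=\mathcal O(k\log n)$. In the Euclidean case a far set is an intersection of at most $k$ open half-spaces in the coordinates $(x,\|x\|^2)$, so $H=\mathcal O(p_{max}\,dk\log k)$. Since $K=\mathcal O(k\log n)$, the assumed bound on $m$ makes $t$ large enough in both cases.

Thus, with probability at least $1-\delta/2$, every cell $Y$ and every far set $F$ satisfy

$$|w(F\cap Y)-\mu(F\cap Y)|\le\frac\varepsilon2\big(\mu(F\cap Y)+\nu\mu(Y)\big).$$

The left side is zero if $Y$ was kept whole or is disjoint from $F$. Summing over the cells that meet $F=F_Q(r)$ and applying Lemma 2 gives

$$|w(F_Q(r))-\mu(F_Q(r))|\le\frac\varepsilon2\big(\mu(F_Q(r))+5\nu\,\mu(F_Q(r/5))\big)\tag{4}$$

for all $Q$ and $r$. Finally, take any $p\in[1,p_{max}]$ and integrate (4) against $pr^{p-1}dr$. By (3),

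$$|\phi^p_{\mathcal C}(Q)-\phi^p_{\mathcal X}(Q)|\le\frac\varepsilon2\big(1+5^{p+1}\nu\big)\,\phi^p_{\mathcal X}(Q)\le\varepsilon\,\phi^p_{\mathcal X}(Q).\qquad\square$$

This completes the proof of Theorem 1.

## 4 The Original Algorithm

This section is independent of Section 3. It is needed only if one wants the guarantee for the exact sampling distribution of [2].

### 4.1 Coreset construction algorithm

We restate Algorithm 4 of [2]. Let $p_{max}>1$ and

$$\Delta=\frac1{\log n},\qquad\ell=\Big\lceil\frac{\log p_{max}}{\log(1+\Delta)}\Big\rceil,\qquad P=\{(1+\Delta)^j:0\le j\le\ell\}.$$

A run of *$D^a$-sampling* [1] picks $k$ centers. The first is uniform, and each later one is picked with probability proportional to the $a$-th power of its distance from the earlier ones. For each $a\in P$, let $B$ be the cheapest of $\lceil\log(2\ell/\delta)\rceil$ runs. Partition $\mathcal X$ by nearest point of $B$, and let $V_x$ be the part containing $x$. With $\alpha=2^{a+3}(\log_2k+2)$, set

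$$s_a(x)=\frac{\alpha}{\phi^a_{\mathcal X}(B)}\Big(2^{a-1}\mathrm d(x,B)^a+\frac{4^{a-1}}{|V_x|}\sum_{y\in V_x}\mathrm d(y,B)^a\Big)+\frac{4^{a-1}n}{|V_x|}.$$

The algorithm makes $m$ draws from the distribution $q$ proportional to $s=\sum_{a\in P}s_a$. A draw of $x$ has weight $1/(nmq(x))$.

**Theorem 5.** *Under (1) in the metric case, or (2) in the Euclidean case, this algorithm returns a one-shot $\varepsilon$-coreset with probability at least $1-\delta$.*

Counting the runs shows that $q$ is computed in time $\mathcal O(nkd\,\ell\log\frac\ell\delta)$, where $\ell=\mathcal O(\log n\log p_{max})$. The time stated in [2] omits the $\ell$ inside the logarithm. Algorithm 1 meets the bound as stated.

### 4.2 Analysis

We ask the sample to preserve the cost of each far set at the powers in $P$. One integration then gives all other powers. This takes the place of Lemmas 2 and 5 of [2], and no sensitivity bound is needed between grid points.

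**Lemma 3.** *Let $1\le a\le p\le(1+\Delta)a$ and let $Q$ be a query. Suppose that for all $r\ge0$,*

$$\Big|\sum_{x\in F_Q(r)}\big(w(x)-\tfrac1n\big)\,\mathrm d(x,Q)^a\Big|\le\frac\varepsilon3\,\phi^a_{\mathcal X}(Q).\tag{5}$$

*Then $|\phi^p_{\mathcal C}(Q)-\phi^p_{\mathcal X}(Q)|\le\varepsilon\phi^p_{\mathcal X}(Q)$.*

*Proof.* If $p=a$, take $r=0$. Otherwise let $M=\max_x\mathrm d(x,Q)$ and integrate (5) against $(p-a)r^{p-a-1}dr$ over $[0,M]$. We have $M^p\le n\phi^p_{\mathcal X}(Q)$ and, by Jensen's inequality, $\phi^a_{\mathcal X}(Q)\le\phi^p_{\mathcal X}(Q)^{a/p}$. Therefore

$$|\phi^p_{\mathcal C}(Q)-\phi^p_{\mathcal X}(Q)|\le\frac\varepsilon3M^{p-a}\phi^a_{\mathcal X}(Q)\le\frac\varepsilon3\,n^{(p-a)/p}\,\phi^p_{\mathcal X}(Q),$$

and $n^{(p-a)/p}\le n^\Delta<3$. $\square$

We also need the usual sensitivity estimate at the grid points. Appendix A proves it by the triangle-inequality argument of [2, 11].

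**Lemma 4.** *Let $\Lambda=c\,14^{p_{max}}k\log n$. With probability at least $1-\delta/2$, we have $\mathrm d(x,Q)^a\le\Lambda nq(x)\,\phi^a_{\mathcal X}(Q)$ for all $x$, all $Q$ and all $a\in P\cap[1,p_{max}]$.*

*Proof of Theorem 5.* Condition on a distribution $q$ satisfying Lemma 4, and fix $a\in P\cap[1,p_{max}]$. For each $Q$ and $r\ge0$, the function

$$g(x)=\frac{\mathbf 1[x\in F_Q(r)]\;\mathrm d(x,Q)^a}{\Lambda nq(x)\,\phi^a_{\mathcal X}(Q)}$$

takes values in $[0,1]$ and has mean at most $1/\Lambda$ under $q$. For $u\ge0$, the level set $\{g>u\}$ has the form

$$\{x:\ \mathrm d(x,Q)>r\ \text{ and }\ \mathrm d(x,Q)>\lambda\,q(x)^{1/a}\},\qquad\lambda\ge0 .$$

In the metric case there are at most $n^k(n+1)^2$ such sets. In the Euclidean case each is an intersection of at most $2k$ open half-spaces in the coordinates $(x,\|x\|^2,q(x)^{2/a})$. Apply Theorem 2 to these sets with $\eta=\varepsilon/6$, $\nu=1/\Lambda$ and $\beta=\delta/(2|P|)$. This requires

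$$m\ge\frac{c\Lambda}{\varepsilon^2}\Big(H+\log\frac{|P|}\delta\Big),$$

where $H=\mathcal O(k\log n)$ or $H=\mathcal O(dk\log k\log\Lambda)$, respectively. Conditions (1) and (2) suffice, since $\log|P|=\mathcal O(\log\log n+\log p_{max})$ and $14^{p_{max}}\log p_{max}=\mathcal O(16^{p_{max}})$.

Integrating the conclusion of Theorem 2 over the levels $u\in[0,1]$ gives

$$\Big|\sum_x(\hat q(x)-q(x))\,g(x)\Big|\le\frac\varepsilon6\Big(\frac1\Lambda+\frac1\Lambda\Big)=\frac\varepsilon{3\Lambda}.$$

As $w(x)=\hat q(x)/(nq(x))$, this is (5). By a union bound, with overall probability at least $1-\delta$ it holds for all $Q$, all $r$ and all $a\in P\cap[1,p_{max}]$. Given $p\in[1,p_{max}]$, apply Lemma 3 with the largest $a\in P$ not exceeding $p$. $\square$

## 5 Conclusion

One-shot coresets follow from inequality (4), which compares counts of far points and involves no objective function. The same inequality reaches beyond powers. Let $\psi$ be any continuous nondecreasing loss with $\psi(0)=0$ and $\psi(5r)\le5^{p_{max}}\psi(r)$, such as a Huber loss when $p_{max}\ge2$. Integrating (4) against $d\psi(r)$ shows that the output of Algorithm 1 preserves $\frac1n\sum_x\psi(\mathrm d(x,Q))$ within a factor $1\pm\varepsilon$, for all such losses and all queries at once.

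## A Proof of Lemma 4

*Proof.* In any metric space, one run of $D^a$-sampling has expected cost at most $4^a(\log k+2)\min_Q\phi^a_{\mathcal X}(Q)$, by [1, Theorem 5.1]; see also [14, Theorem 1]. (This is quoted in [2] with $2^{a+2}$ in place of $4^a$. We use the published factor.)

By Markov's inequality, a run costs more than $2^a\alpha$ times the optimum with probability at most $1/8<e^{-2}$. Hence, except with probability $(\ell+1)(\delta/(2\ell))^2\le\delta/2$, the set $B$ chosen for each $a\in P$ satisfies

$$\phi^a_{\mathcal X}(B)\le2^a\alpha\,\phi^a_{\mathcal X}(Q)\quad\text{for all }Q.\tag{6}$$

For $y\in V_x$ we have $\mathrm d(x,Q)\le\mathrm d(x,B)+\mathrm d(y,B)+\mathrm d(y,Q)$. Convexity, with weights $\frac47,\frac27,\frac17$, gives

$$\mathrm d(x,Q)^a\le\big(\tfrac74\big)^{a-1}\big(\mathrm d(x,B)^a+2^{a-1}\mathrm d(y,B)^a+4^{a-1}\mathrm d(y,Q)^a\big).$$

Average over $y\in V_x$ and divide by $\phi^a_{\mathcal X}(Q)$, which is positive since $n>k$. Apply (6) to the first two terms, and $\sum_{y\in V_x}\mathrm d(y,Q)^a\le n\phi^a_{\mathcal X}(Q)$ to the third. This yields

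$$\frac{\mathrm d(x,Q)^a}{\phi^a_{\mathcal X}(Q)}\le2\big(\tfrac74\big)^{a}s_a(x).\tag{7}$$

The mean of $s_a$ over $\mathcal X$ is $\alpha(2^{a-1}+4^{a-1})+4^{a-1}k=\mathcal O(8^ak)$. Let $b=\max P\le(1+\Delta)p_{max}$. Consecutive elements of $P$ differ by at least $\Delta$, so a geometric sum shows that $s$ has mean $\bar s=\mathcal O(8^bk\log n)$. Since $nq(x)=s(x)/\bar s$, it remains to show, for $a\le p_{max}$, that

$$\frac{\mathrm d(x,Q)^a}{\phi^a_{\mathcal X}(Q)}\cdot\frac{\bar s}{s(x)}\le\Lambda .$$

If $p_{max}\le\log n$, then $b\le p_{max}+1$, and (7) bounds the left side by $2(7/4)^{p_{max}}\bar s=\mathcal O(14^{p_{max}}k\log n)$.

Otherwise $n\le e^{p_{max}}$. The first factor is at most $n$, while $s(x)\ge4^{b-1}$ and $b\le2p_{max}$. The left side is then $\mathcal O(n2^bk\log n)=\mathcal O((4e)^{p_{max}}k\log n)$, and $4e<14$. $\square$
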